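# Sharpness-diversity frontier: how far sample selection can improve SharpBalance in Gaussian linear ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

SharpBalance (Lu et al., 2024) applies sharpness-aware minimization (SAM) to each ensemble member only on the samples that are sharpest for the other members. Its theory treats random subsets instead, leaving open what the selection rule achieves and whether another rule does better. We answer both questions for noiseless Gaussian linear regression with per-sample, unnormalized SAM, in the limit of high dimension, many samples per dimension and small steps.

We prove that SharpBalance drives the errors of its $m$ members to orthogonality. For randomly initialized members, we then bound diversity in terms of sharpness for every rule that selects samples by their current sharpness and treats the members symmetrically. The exponent in this bound is optimal for every $m$ and every SAM radius, and is attained by thresholding the average sharpness of the other members. At a fixed radius, the optimal exponent is $\Theta(m^{-1/2})$, while optimally tuned SharpBalance has exponent $\Theta(\log m/m)$. Finally, no symmetric rule exceeds the ensemble improvement rate $1-1/m$, but for every $m\ge3$ an asymmetric rule drives this rate to one.

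## 1 Introduction

An ensemble benefits from flat members and from members that disagree. Lu et al. (2024) found that these goals compete under SAM (Foret et al., 2021). Their remedy, SharpBalance, lets every member nominate its sharpest samples. Each member then uses SAM on the union of the other members' nominations, and ordinary gradients elsewhere.

Their analysis concerns a Gaussian linear model whose members train on uniformly random blocks of data. The nominations play no role in it. We analyze the nomination rule itself under the same data distribution, and determine how much can be gained by changing it. Throughout, SAM is unnormalized and applied per sample, and the selected sets are refreshed at every step. We take the limit in which the dimension and the number of samples per dimension grow while the step size vanishes.

**A frontier for symmetric selection.** In this limit, a common weight that ignores the samples leaves the ratio of diversity to squared excess sharpness unchanged. Selection by sharpness can increase the ratio. We show that at every stage of training, any symmetric rule acts exactly like a test on one chi-squared variable. Optimizing the test bounds the whole trade-off curve.

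**Pooling attains the optimal exponent.** SharpBalance thresholds the maximum of the other members' sharpness scores. Thresholding their average is optimal. The two rules coincide for two members and separate polynomially for large ensembles.

In the model above, we contribute the following.

- **Analysis of SharpBalance:** The determinant of the error correlation matrix increases to one from every linearly independent start (Theorem 1).
- **Tight limit:** From random initialization, every symmetric rule obeys an explicit sharpness-diversity bound (Theorem 2). SharpBalance attains its exponent only for $m=2$ (Theorem 3).
- **Optimal rule:** The pooled rule follows the bound up to a shift of $O(\log m)$ in log-sharpness (Theorem 4). In an explicit range of member sharpness, its ensemble error is smaller than that of SharpBalance by a factor $\Omega(\sqrt m/\log m)$ (Corollary 1).
- **Role of symmetry:** Asymmetric rules can outperform uncorrelated errors if and only if $m\ge3$ (Theorem 5).

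Earlier work and the origins of our tools are discussed in Appendix A.

## 2 Background

**Preliminaries.** The inputs $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ are independent, and the teacher satisfies $\|\theta^*\|=1$. The loss on one sample is $\ell(\theta;x)=\frac12(x^\top(\theta-\theta^*))^2$. There are $m\ge2$ members, initialized independently from $\mathcal N(0,\sigma^2I_d/d)$ with $\sigma>0$. We write
$$N=m-1,\qquad e_i=\theta_i-\theta^*,\qquad \bar e=\frac1m\sum_ie_i .$$
The letter $\xi$ denotes a standard normal variable, and $\varphi$ its density.

**Sharpness-aware minimization.** As in the theory of Lu et al., the ascent step is not normalized. Their inputs are $x/\sqrt d$, so their radius $\rho>0$ corresponds to $\rho/d$ here. On one sample,
$$\nabla\ell\big(\theta+\tfrac\rho d\nabla\ell(\theta;x);x\big)=\big(1+\rho\|x\|^2/d\big)\nabla\ell(\theta;x).$$
Let $w_{ia}\in[0,1]$ be the weight with which member $i$ uses SAM on sample $a$. A training step is
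$$e_i\leftarrow e_i-\frac\eta n\sum_{a=1}^n\big(1+\rho w_{ia}\|x_a\|^2/d\big)x_ax_a^\top e_i. \tag{1}$$
Each step advances the time $t$ by $\eta$.

**Selection rules.** The *score* $S_j$ of a sample is its per-sample sharpness $\|\nabla\ell(\theta_j;x)\|^2$, divided by the training-set average for member $j$. A *rule* is a family of measurable functions $w_i(t,S_1,\dots,S_m)\in[0,1]$. It is *symmetric* if $w_i=W(t,S_i;S_{-i})$ for one function $W$ that is invariant under permutations of its last $N$ arguments. Thus a symmetric rule may use a member's own score and may change arbitrarily with time.

**Limiting dynamics.** Let $x$ be standard Gaussian and put $g_j=x^\top e_j/\|e_j\|$. We study the flow
$$\dot e_i=-e_i-\rho\,\mathbb E\big[w_i(t,g_1^2,\dots,g_m^2)\,xx^\top\big]e_i. \tag{2}$$
Let $\Gamma_{ij}=e_i^\top e_j$, and let $G$ be the associated correlation matrix, so that $g\sim\mathcal N(0,G)$. Random initialization corresponds to $\Gamma(0)=\sigma^2I+\mathbf1\mathbf1^\top$, which we assume unless stated otherwise.

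All statements concern the maximal interval on which the errors are linearly independent. The solution is unique there, and the interval is $[0,\infty)$ for SharpBalance and the rules of Section 4. Proposition 1 in Appendix B derives (2) from (1) for these rules, among others.

In the limit, SharpBalance with nominated fraction $k\in(0,1)$ is the symmetric rule
$$w_i=\mathbf 1\Big\{\max_{j\ne i}|g_j|>\tau\Big\},\qquad \Pr(|\xi|>\tau)=k. \tag{3}$$

**Sharpness and diversity metrics.** Following the theoretical section of Lu et al., we measure sharpness at the mean weights. The limiting loss is $\frac12\|e\|^2$. Its largest increase within distance $\rho_0$ of the mean is $\rho_0\|\bar e\|+\rho_0^2/2$. We therefore define the excess sharpness, the diversity (prediction variance), and the amount of flattening by
$$\kappa=\|\bar e\|,\qquad \mathbb D=\frac1m\sum_i\|e_i-\bar e\|^2,\qquad L=\log\frac{\kappa(0)^2}{\kappa^2}.$$
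The excess sharpness of member $i$ is likewise $\|e_i\|$.

**Ensembling.** The ensemble has mean squared test error $\kappa^2$, and the average member has error $\kappa^2+\mathbb D$ (Krogh and Vedelsby, 1995). The ensemble improvement rate (EIR) is the relative difference between them:
$$\mathrm{EIR}=\frac{\Lambda}{1+\Lambda},\qquad \Lambda=\frac{\mathbb D}{\kappa^2}.$$
A better trade-off means a larger $\Lambda$ at the same $L$. Initially $\Lambda=\Lambda_0=N\sigma^2/(m+\sigma^2)$. Orthogonal errors give $\Lambda=N$.

## 3 Theoretical Analysis of the Sharpness-diversity Frontier

Suppose all members use the same constant weight. This covers gradient descent, plain SAM, and the large-sample counterpart of random subsets of equal size. Then (2) multiplies all errors by a common scalar, so $\Lambda=\Lambda_0$ forever. The nomination rule behaves differently.

**Theorem 1 (SharpBalance Orthogonalizes the Errors).** *Fix $m\ge2$, $\rho>0$ and $k\in(0,1)$, and start from any linearly independent errors. Under (2) and (3), $\det G$ is nondecreasing and converges to one exponentially fast. Consequently $G\to I$, $\Lambda\to N$ and $\mathrm{EIR}\to1-1/m$.*

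The proof is in Appendix B.1. It also explains the choice of the *other* members' scores. Selection then treats the component of $e_i$ orthogonal to the other errors as a random subset would, and gives extra weight to the shared component.

**A limit for all symmetric rules.** Let $V\sim\chi_N^2/N$, and let $s=s(m,\rho)$ be the unique positive solution of
$$s=\rho\,\mathbb E(V-1-s)_+. \tag{4}$$

**Theorem 2 (Sharpness-diversity Frontier).** *Under (2), from random initialization, every symmetric rule satisfies at all times*
$$\Lambda\le F(L):=N-(N-\Lambda_0)e^{-sL}. \tag{5}$$
*In particular, $\mathrm{EIR}<1-1/m$. For fixed $\rho$ and $m\to\infty$,*
$$s=(1+o(1))\,\alpha_\rho\sqrt{2/m},$$
*where $\alpha_\rho>0$ solves $\alpha=\rho\,\mathbb E(\xi-\alpha)_+$.*

The proof is in Appendix B.2. Equivalently, the diversity deficit $N-\Lambda$ is at least $(N-\Lambda_0)(\kappa/\kappa(0))^{2s}$. We call $\lim_{t\to\infty}-L^{-1}\log(N-\Lambda)$ the *exponent* of a rule, when this limit exists.

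**Theorem 3 (Distance of SharpBalance from the Frontier).** *Consider (2) and (3) from random initialization.*

*(a) For every measurable schedule $k(t)\in(0,1)$,*
$$\Lambda\le\Lambda_0+\rho(1+4\log m)L.$$

*(b) For constant $k$, the exponent is*
$$s_k=\frac{2\rho\,\tau\varphi(\tau)(1-k)^{N-1}}{1+\rho\big(1-(1-k)^N\big)}.$$

*(c) We have $\max_ks_k=s$ for $m=2$ and $\max_ks_k<s$ for $m\ge3$. For fixed $\rho$, $\max_ks_k=\Theta(\log m/m)$.*

The proof is in Appendix B.3. The gap can be small for three members, the size used by Lu et al. There (4) reads $s=\rho e^{-1-s}$, and the choice $\tau=1.25$ ($k\approx0.21$) gives $s_k/s\to0.979$, to three decimals, as $\rho\to0$.

## 4 Reaching and Crossing the Frontier

### 4.1 The pooled rule

The proof of Theorem 2 suggests replacing the maximum in (3) by an average:
$$w_i=\mathbf 1\Big\{\frac1N\sum_{j\ne i}S_j>1+s\Big\}. \tag{6}$$
This rule uses the scores that SharpBalance already computes. Its threshold depends only on $m$ and $\rho$.

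**Theorem 4 (Optimality of Pooling).** *There is a constant $C$, depending only on $\rho$ and $\sigma$, such that under (2) and (6), from random initialization,*
$$F(L-C\log m)\le\Lambda\le F(L)$$
*for all $m\ge2$ and all times. In particular, the exponent of the pooled rule is $s$.*

The proof is in Appendix B.4. Since the estimate is uniform in $m$, it identifies the best trade-off well before the errors become orthogonal.

**Corollary 1 (Large Ensembles).** *Fix $\rho$ and $\sigma$. Let $m\to\infty$, and stop (2) at a flattening $L$ with $L/\log m\to\infty$ and $L=o(\sqrt m)$. The supremum of $\Lambda$ over symmetric rules is*
$$(1+o(1))\,\alpha_\rho\sqrt{2m}\,L,$$
*and the pooled rule attains this asymptotically. SharpBalance, with any schedule, has $\Lambda=O(L\log m)$.*

*The same statements hold when flattening is measured on the members, by $L'=\log(\|e_1(0)\|^2/\|e_1\|^2)$. At equal member sharpness in this range, the pooled ensemble's test error is therefore smaller than that of SharpBalance by a factor $\Omega(\sqrt m/\log m)$.*

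### 4.2 Members with distinct roles

Scores do not reveal the signs of the residuals. One might therefore expect orthogonal errors to be the limit for every rule. This is true for two members and false for three.

**Theorem 5 (Asymmetric Selection).** *Consider (2) from random initialization, with any $\rho,\sigma>0$.*

*(a) If $m=2$, every rule has $\mathrm{EIR}<1/2$.*

*(b) If $m\ge3$, there is a rule with four time-independent phases for which $\min_i\|e_i\|/\|\bar e\|$ grows exponentially in time. Hence $\Lambda\to\infty$ and $\mathrm{EIR}\to1$. In each phase, a member uses either the constant weight $1/2$, or the sharper or the flatter half of the samples of one member.*

The proof is in Appendix B.5.

## 5 Conclusion

In the Gaussian linear limit, SharpBalance improves the trade-off by orthogonalizing the members' errors. No symmetric rule reaches a higher ensemble improvement rate. The pooled rule approaches that rate with the optimal exponent, which exceeds the best exponent of SharpBalance by a factor $\Theta(\sqrt m/\log m)$ at fixed radius. Going beyond orthogonality requires at least three members with distinct roles.

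**Limitations.** The model is linear, isotropic and noiseless, and we report no experiments on networks. The sample and dimension limits are taken before $m$ or $t$ grows. Rules that remember a sample's earlier scores are not covered. Our exact constants are for per-sample SAM, whereas Lu et al. analyze a full-batch ascent step; Appendix B.6 gives bounds for that variant. Finally, we compare rules at equal sharpness. At equal training time, plain SAM gives the smallest $\kappa$ among symmetric rules in this model.

## References

- A. Bui, V. Vo, T. Pham, D. Phung and T. Le (2024). Diversity-aware agnostic ensemble of sharpness minimizers. arXiv:2403.13204.
- A. De, S. Nadimpalli and R. Servedio (2022). Convex influences. *ITCS*.
- E. B. Dynkin (1984). Gaussian and non-Gaussian random fields associated with Markov processes. *J. Funct. Anal.* 55.
- P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.
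- B. Han et al. (2018). Co-teaching: robust training of deep neural networks with extremely noisy labels. *NeurIPS*.
- K. Hara and M. Okada (2004). Ensemble learning of linear perceptrons; online learning theory. arXiv:cond-mat/0402069.
- G. Judge and M. Bock (1978). *The Statistical Implications of Pre-test and Stein-rule Estimators in Econometrics*. North-Holland.
- O. Kinouchi and N. Caticha (1992). Optimal generalization in perceptrons. *J. Phys. A* 25.
- A. Krogh and J. Vedelsby (1995). Neural network ensembles, cross validation, and active learning. *NIPS 7*.
- Y. Liu and X. Yao (1999). Ensemble learning via negative correlation. *Neural Networks* 12.
- H. Lu, X. Liu, Y. Zhou, Q. Li, K. Keutzer, M. W. Mahoney, Y. Yan, H. Yang and Y. Yang (2024). Sharpness-diversity tradeoff: improving flat ensembles with SharpBalance. arXiv:2407.12996.
- S. Miyoshi, K. Hara and M. Okada (2005). Analysis of ensemble learning using simple perceptrons based on online learning theory. *Phys. Rev. E* 71, 036116.
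- T. Pang, K. Xu, C. Du, N. Chen and J. Zhu (2019). Improving adversarial robustness via promoting ensemble diversity. *ICML*.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

# Appendix

## A Related work

**Ensembling.** The closest result is Theorem 2 of Lu et al. (2024), which computes diversity and bounds sharpness for random data blocks. It does not treat adaptive selection or optimality over rules. Hara and Okada (2004) follow the overlaps of linear students and find that the ratio of ensemble error to member error stays at $(1+1/m)/2$. This agrees with our constant-weight baseline at $\sigma=1$. Miyoshi et al. (2005) compare how well three perceptron rules preserve diversity. Optimizing a sample weight through overlap dynamics goes back to Kinouchi and Caticha (1992).

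**Coupled training.** Co-teaching (Han et al., 2018) selects samples by a peer's loss in order to resist label noise. Liu and Yao (1999), Pang et al. (2019) and Bui et al. (2024) introduce explicit diversity terms, which use the members' predictions and not only their scores. The term of Pang et al. is a log-determinant. In Theorem 1, a log-determinant increases without being part of the objective.

**Gaussian tools.** De et al. (2022) study $\mathbb E[\mathbf 1_K(x)(1-(v^\top x)^2)]$, up to normalization, as the *convex influence* of a symmetric convex set $K$. They show that it is nonnegative, and that balls and cubes of constant measure have total influence of order $\sqrt N$ and $\log N$. These facts underlie our two rates, and we prove the forms we need. Identity (9) below is classical (Judge and Bock, 1978). Its use for two coordinates is in the spirit of Dynkin's (1984) isomorphism theorem. The main new step is Lemma 1, which reduces the training dynamics to independent Gaussians exactly, at every level of correlation.

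## B Proof of Theorems in Sections 3 and 4

Taking inner products in (2) gives the closed system
$$\dot\Gamma_{ij}=-2\Gamma_{ij}-\rho\sqrt{\Gamma_{ii}\Gamma_{jj}}\;\mathbb E[(w_i+w_j)g_ig_j], \tag{7}$$
and hence
$$\dot G_{ij}=-\rho\,\mathbb E[w_ig_i(g_j-G_{ij}g_i)]-\rho\,\mathbb E[w_jg_j(g_i-G_{ij}g_j)]. \tag{8}$$
The expectation in (7) depends on $\Gamma$ only through the density of $\mathcal N(0,G)$. The right side is thus locally Lipschitz on $\{\Gamma\succ0\}$, uniformly in $t$, and there is a unique absolutely continuous solution. Derivatives are understood almost everywhere.

By (7), $\frac d{dt}\log\|e_i\|\in[-1-\rho,-1]$. The solution is therefore global whenever $\det G$ stays bounded away from zero.

**Proposition 1 (Finite Samples).** *Fix $m,\rho,\sigma$. Take a rule with finitely many time-independent phases, each Lebesgue-almost everywhere continuous in the scores, or take SharpBalance with constant $k$ and empirical top-$k$ sets. Suppose the solution of (7) exists on $[0,T]$. If $d\to\infty$, $n/d\to\infty$, $\log n=o(d)$ and $\eta\to0$, then the Gram matrix of (1) converges to $\Gamma$ in probability, uniformly on $[0,T]$.*

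*Proof.* The following quantities tend to zero in probability:

1. the distance of the initial Gram matrix from $\Gamma(0)$;
2. $\max_a\big|\|x_a\|^2/d-1\big|$;
3. $\|\frac1n\sum_ax_ax_a^\top-I\|_{\rm op}$;
4. the largest difference between the empirical and Gaussian measures of an intersection of $m$ half-spaces.

The first three follow from standard Gaussian concentration. The fourth follows from the uniform law of large numbers for a class of VC dimension $O_m(d)$ (Vershynin, 2018, Chapters 3, 4 and 8). By the subsequence criterion, we may assume that all four converge almost surely.

Take any unit vectors $u_1,\dots,u_m$, possibly data dependent, whose Gram matrices converge to $G\succ0$. By items 4 and 3, the empirical law of $(x_a^\top u_j)_j$ converges to $\mathcal N(0,G)$ weakly and in second moments. By items 2 and 3, the scores equal $(1+o(1))(x_a^\top u_j)^2$ uniformly. In particular, empirical top-$k$ thresholds converge to $\tau^2$. Continuous mapping and uniform integrability show that the empirical averages of $w_ig_ig_j$ converge to their Gaussian values.

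Since the sequence of vectors was arbitrary, this convergence is uniform over compact subsets of $\{\Gamma\succ0\}$. Each step changes $e_i$ by $O(\eta\|e_i\|)$. Near the limiting trajectory, it therefore changes the Gram matrix by $\eta$ times the right side of (7), plus a uniform $o(\eta)$. Grönwall's inequality, applied in each phase, finishes the proof. ∎

Item 3 also shows that sharpness measured on the training loss converges to $\rho_0\kappa+\rho_0^2/2$.

Now consider a symmetric rule from random initialization. By uniqueness, $\Gamma$ remains invariant under permutations. Thus the errors have equal norms and a common correlation $c$, which starts at $c_0=1/(1+\sigma^2)$. Direct computation gives
$$\kappa^2=\frac{\Gamma_{11}(1+Nc)}m,\qquad N-\Lambda=\frac{N\Gamma_{12}}{\kappa^2}=\frac{Nmc}{1+Nc}.$$

For $c\in(0,1)$, put $h=c/(1-c)$ and introduce auxiliary variables. Let $Z\sim\chi^2_3$. Given $Z$, let $A_1,\dots,A_m$ be independent copies of $\chi^2_{2K}$, where $K\sim\mathrm{Poisson}(hZ/2)$ and $\chi_0^2=0$. Independently of these and of each other, take $Y\sim\chi_3^2$ and standard normals $\xi_2,\dots,\xi_m$. Define
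$$\psi=\mathbb E\Big[W\Big(t,(1-c)(Y+A_1);\big((1-c)(\xi_j^2+A_j)\big)_{j\ge2}\Big)\,\Big|\,\xi_2,\dots,\xi_m\Big]\in[0,1],$$
$$V=\frac1N\sum_{j\ge2}\xi_j^2,\qquad P=\mathbb E\psi,\qquad J=\mathbb E[\psi\,(V-1)].$$

**Lemma 1 (Reduction to a Chi-squared Test).** *For every symmetric rule, $c$ stays positive, and*
$$\dot L=2(1+\rho P),\qquad \frac d{dt}\log(N-\Lambda)=-2\rho J.$$

*Proof.* Let $f$ be bounded and measurable. We use three facts. First, $\mathbb E[\xi^2f(\xi^2)]=\mathbb Ef(\chi_3^2)$, by comparing densities. Second, the noncentral variable $\chi^2_\nu(\mu^2)$ is an independent sum $\chi_\nu^2+\chi^2_{2K}$ with $K\sim\mathrm{Poisson}(\mu^2/2)$. Third, for $y\sim\mathcal N(\mu,1)$,
$$\mathbb E[yf(y^2)]=\mu\,\mathbb Ef\big(\chi_3^2(\mu^2)\big). \tag{9}$$
To verify (9), differentiate $\mathbb Ef(y^2)$ in $\mu$. The Gaussian density gives $\mathbb E[(y-\mu)f(y^2)]$. The Poisson weights give $\mu\,\mathbb Ef(\chi_3^2(\mu^2))-\mu\,\mathbb Ef(y^2)$.

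Suppose $c\in(0,1)$. Write $g_j=\sqrt{1-c}\,y_j$, where $z$ is standard normal and, given $z$, the $y_j$ are independent $\mathcal N(\sqrt h\,z,1)$. Apply (9) to $y_1$ conditionally on $z$, and then apply the first fact to $z$. This gives
$$\mathbb E[w_1g_1z]=\sqrt c\,P.$$
Since $\mathbb E[z\mid g]=\sqrt c\sum_jg_j/(1+Nc)$, we obtain
$$\mathbb E\Big[w_1g_1\sum_jg_j\Big]=(1+Nc)P. \tag{10}$$
Next apply (9) to both $y_1$ and $y_2$, and the first fact to both $z$ and $\xi_2$. As $\psi$ is symmetric,
$$\mathbb E[w_1g_1g_2]=c\,\mathbb E[\psi\,\xi_2^2]=c\,\mathbb E[\psi V]=c(P+J). \tag{11}$$

Substituting (10) and (11) into (7) yields
$$\frac d{dt}\log\kappa^2=-2(1+\rho P),\qquad \frac d{dt}\log\Gamma_{12}=-2\big(1+\rho(P+J)\big).$$
Because $P+J=\mathbb E[\psi V]\in[0,1]$, the entry $\Gamma_{12}$ cannot reach zero. Subtracting the two equations proves the lemma. ∎

Since $2\le\dot L\le2(1+\rho)$, we may use $L$ as the time variable. We write
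$$v:=-\frac{d}{dL}\log(N-\Lambda)=\frac{\rho J}{1+\rho P}=-\frac1{c(1+Nc)}\frac{dc}{dL}. \tag{12}$$

### B.1 Proof of Theorem 1

By (8) and $\sum_j(G^{-1})_{ij}G_{ij}=1$,
$$\frac d{dt}\log\det G=2\rho\sum_i\mathbb E\big[w_ig_i\big(g_i-(G^{-1}g)_i\big)\big].$$
Regress $g_i$ on the other coordinates:
$$g_i=r_i\zeta_i+\sqrt{1-r_i^2}\,\varepsilon_i.$$
Here $\zeta_i$ is a unit-variance linear combination of $g_{-i}$, chosen arbitrarily if $r_i=0$, and $\varepsilon_i$ is a standard normal independent of $g_{-i}$. Then $(G^{-1}g)_i=\varepsilon_i/\sqrt{1-r_i^2}$. Since $w_i$ depends only on $g_{-i}$,
$$\frac d{dt}\log\det G=2\rho\sum_ir_i^2\,\mathbb E[w_i(\zeta_i^2-1)]. \tag{13}$$

Let $\zeta$ be any unit-variance linear combination of $g_{-i}$, and put $f(y)=\Pr(w_i=0\mid\zeta=y)$. In standard Gaussian coordinates for $g_{-i}$ that begin with $\zeta$, the set $\{w_i=0\}$ is a bounded symmetric convex body. Marginals of log-concave functions are log-concave (Prékopa, 1973). So $f$ is even and log-concave, and hence nonincreasing in $|y|$. It is positive near zero and vanishes for large $|y|$. Therefore
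$$\mathbb E[w_i(\zeta^2-1)]=\mathbb E\big[(f(\zeta)-f(1))(1-\zeta^2)\big]>0.$$
Thus $\det G$ is nondecreasing and the solution is global. This much also holds for any schedule $k(t)$.

For fixed $k$, the last expectation is continuous in $G$ and in the coefficients of $\zeta$. These range over a compact set when $\det G\ge\det G(0)$, so the expectation is at least some $\delta>0$. Moreover,
$$\det G=\prod_i\operatorname{Var}(g_i\mid g_1,\dots,g_{i-1})\ge\prod_i(1-r_i^2)\ge1-\sum_ir_i^2.$$
Now (13) gives $\frac d{dt}\log\det G\ge2\rho\delta(1-\det G)$. Hence $1/\det G-1$ decays at least as fast as $e^{-2\rho\delta t}$.

The only correlation matrix with determinant one is $I$, so $G\to I$ by compactness. With $a_i=\|e_i\|$, we conclude that $1+\Lambda=m\|a\|^2/(a^\top Ga)\to m$. ∎

### B.2 Proof of Theorem 2

By (4) and (12),
$$(1+\rho P)(s-v)=\rho\,\mathbb E\big[(V-1-s)_+-\psi\,(V-1-s)\big]. \tag{14}$$
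The right side is nonnegative because $0\le\psi\le1$. So $v\le s$, and integration in $L$ gives (5).

For the asymptotics, put $X_N=\sqrt{N/2}\,(V-1)$. Then $s\sqrt{N/2}$ is the root of the strictly increasing function $\alpha\mapsto\alpha-\rho\,\mathbb E(X_N-\alpha)_+$. By the central limit theorem and $\mathbb EX_N^2=1$, these functions converge pointwise to $\alpha-\rho\,\mathbb E(\xi-\alpha)_+$. The limit is strictly increasing, so the roots converge to $\alpha_\rho$. ∎

In particular, $s\sqrt N$ lies between two positive constants depending only on $\rho$, for all $m\ge2$.

### B.3 Proof of Theorem 3

(a) Condition on $A_2,\dots,A_m$. Up to a null set, the value of $1-W$ in the definition of $\psi$ is the indicator of the box $\{|\xi_j|\le t_j\text{ for all }j\ge2\}$, where $t_j^2=(\tau^2/(1-c)-A_j)_+$. Put $k_j=\Pr(|\xi|>t_j)$. Since $\int_{-u}^u(1-y^2)\varphi(y)\,dy=2u\varphi(u)$,
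$$NJ=\mathbb E\sum_{j\ge2}2t_j\varphi(t_j)\prod_{l\ge2,\,l\ne j}(1-k_l).$$

Let $R=\sqrt{2\log m}>1$. Mills' inequality gives $2t_j\varphi(t_j)\le(1+t_j^2)k_j$. Also, $\sum_jk_j\prod_{l\ne j}(1-k_l)$ is the probability that exactly one coordinate leaves its interval. So the terms with $t_j\le R$ sum to at most $1+R^2$. Each other term is at most $2R\varphi(R)\le R/m$. Hence
$$0\le NJ\le1+R^2+R\le1+4\log m. \tag{15}$$
Finally, $d\Lambda/dL=v(N-\Lambda)\le\rho NJ$, which proves (a).

(b) By Theorem 1, $c\to0$. The probability that all $A_j$ vanish then tends to one, so $\psi\to\psi_0:=\mathbf 1\{\max_j|\xi_j|>\tau\}$ almost everywhere. By dominated convergence,
$$P\to1-(1-k)^N,\qquad J\to2\tau\varphi(\tau)(1-k)^{N-1}.$$
Thus $v\to s_k$. Since $L\to\infty$, the exponent is $s_k$.

(c) By (14), $s_k\le s$, with equality exactly when $\psi_0=\mathbf 1\{V>1+s\}$ almost everywhere. This requires a cube in $\mathbb R^N$ to equal a ball. That is impossible for $N\ge2$, and holds for $N=1$ with $\tau^2=1+s$. The maximum over $k$ is attained, because $s_k$ is continuous and vanishes at both ends of $(0,1)$.

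The upper bound on its order follows from (15). For the lower bound take $k=1/m$. Then $\tau^2\sim2\log m$, $\;2\tau\varphi(\tau)\ge\tau^2k$, and $(1-k)^{N-1}\ge1/e$. ∎

### B.4 Proof of Theorem 4 and Corollary 1

Constants denoted by $C$ depend only on $\rho$ and $\sigma$. The upper bound is Theorem 2. For the lower bound, by (12) it suffices to prove
$$\int_0^\infty(s-v)\,dL\le Cs\log m. \tag{16}$$
We split training at the correlation
$$c_1=\frac{s(1-c_0)}{2\rho(4+s)},$$
which is of order $N^{-1/2}$.

*Step 1: the correlation decreases, and soon falls below $c_1$.* Put
$$\lambda=1+(N-1)c\ge Nc,\qquad \zeta=\frac{\sum_{j\ge2}g_j}{\sqrt{N\lambda}},\qquad r=c\sqrt{N/\lambda}.$$
Then $r^2\le c$ and $\frac1N\sum_{j\ge2}g_j=(c/r)\zeta$. Given $g_{-1}$, we have $g_1\sim\mathcal N(r\zeta,1-r^2)$. Averaging (8) over $j\ge2$ gives
$$\dot c=-2\rho\,c(1-r^2)\,\mathbb E[w_1(\zeta^2-1)].$$

Moreover, $\sum_{j\ge2}g_j^2=\lambda\zeta^2+(1-c)Q$, with $Q\sim\chi^2_{N-1}$ independent of $\zeta$. Therefore
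$$w_1=\mathbf 1\{\zeta^2-1>U\},\qquad U=\frac{Ns+(1-c)(N-1-Q)}\lambda.$$
The function $b(u)=\mathbb E[(\zeta^2-1)\mathbf 1\{\zeta^2-1>u\}]$ is nonnegative everywhere. It is positive and decreasing on $[0,\infty)$. Hence $c$ is nonincreasing, $v\ge0$, and the solution is global.

The event $\{0\le N-1-Q\le\sqrt N\}$ has positive probability for each $N$, and this probability has a positive limit by the central limit theorem. It is thus at least an absolute constant. On this event, if $c\ge c_1$, then
$$0\le U\le(s+N^{-1/2})/c_1\le C.$$
Since $1-r^2\ge1-c_0$, we get $\dot c\le-c/C$ while $c\ge c_1$. This phase lasts at most $C\log m$, both in $t$ and in $L$. It contributes at most $Cs\log m$ to (16).

*Step 2: below $c_1$, the rule is nearly the optimal test.* For the pooled rule, $\psi=\Pr(V>\Theta\mid V)$, where
$$\Theta=(1+s)(1+h)-\frac1N\sum_{j\ge2}A_j$$
is independent of $V$. Since $\mathbb EA_j=3h$, we have $\mathbb E|\Theta-1-s|\le(4+s)h$.

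The indicators of $V>1+s$ and $V>\Theta$ differ only when $|V-1-s|\le|\Theta-1-s|$. So (14) gives
$$s-v\le\rho(4+s)h\le\frac{s\,c}{2c_1}\le Cc.$$
For $c\le c_1$, this implies $v\ge s/2$. By (12), the second phase contributes at most
$$C\int c\,dL\le\frac{2C}s\int_0^1\frac{dc}{1+Nc}=\frac{2C\log m}{sN}.$$
Because $s^2N$ is bounded below, this is $O(s\log m)$. This proves (16) and Theorem 4. ∎

For Corollary 1, note that $sL\to0$ and $\Lambda_0\le\sigma^2$. Hence $F(L)$ and $F(L-C\log m)$ both equal $(1+o(1))NsL$, and $Ns\sim\alpha_\rho\sqrt{2m}$. Theorem 3(a) gives the bound for SharpBalance.

For a symmetric rule, $\|e_1\|^2=(1+\Lambda)\kappa^2$ and $1\le1+\Lambda\le m$. So $|L-L'|\le\log m$, which is negligible in the stated range. The same identity shows that the ensemble error is $\|e_1\|^2/(1+\Lambda)$, giving the last claim. ∎

### B.5 Proof of Theorem 5

(a) For $m=2$, the derivation of (11) applies to each $w_i$ separately, with no symmetry assumption. It gives $0\le\mathbb E[w_ig_1g_2]\le G_{12}$ whenever $G_{12}>0$. By (7), $\dot\Gamma_{12}\ge-2(1+\rho)\Gamma_{12}$, so $\Gamma_{12}$ stays positive. Hence
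$$\Lambda=\frac{\|e_1-e_2\|^2}{\|e_1+e_2\|^2}<1.$$

(b) Let $\tau$ be the median of $|\xi|$, and put $\beta=2\tau\varphi(\tau)$ and $u_j=e_j/\|e_j\|$. The three allowed weights give the following matrices.

| $w$ | $\mathbb E[w\,xx^\top]$ |
|---|---|
| $1/2$ | $\frac12I$ |
| $\mathbf 1\{g_j^2>\tau^2\}$ | $\frac12I+\beta u_ju_j^\top$ |
| $\mathbf 1\{g_j^2\le\tau^2\}$ | $\frac12I-\beta u_ju_j^\top$ |

Rescale the errors to $\tilde e_i=e^{(1+\rho/2)t}e_i$. In the first three phases, every member except member 3 uses the weight $1/2$, so its rescaled error is constant. In one phase of finite length, member 3 can then multiply its component along $u_1$, or along $u_2$, by any positive number.

In phase 1, multiply the component along $u_1$ by $\epsilon$. In phase 2, multiply the component along $u_2$ by $\epsilon$. In the limit $\epsilon\to0$, the pair $(\tilde e_3^\top u_1,\tilde e_3^\top u_2)/\|e_3(0)\|$ changes as
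$$(c_0,c_0)\ \to\ (0,\,c_0-c_0^2)\ \to\ \big(-c_0^2(1-c_0),\,0\big).$$
Fix $\epsilon>0$ small enough that $\tilde e_3^\top u_1<0$ after phase 2. All other members have positive components along $u_1$. In phase 3, rescale the negative component so that $\sum_i\tilde e_i^\top u_1=0$. These phases only add multiples of $\tilde e_1$ and $\tilde e_2$ to $\tilde e_3$, so they preserve linear independence.

In phase 4, which lasts forever, every member uses $\mathbf 1\{g_1^2\le\tau^2\}$. The direction $u_1$ stays fixed. After a further time $t$, every rescaled error has been multiplied by the same invertible matrix
$$I+(e^{\rho\beta t}-1)u_1u_1^\top.$$
The mean of the rescaled errors is orthogonal to $u_1$, so it is constant. It is nonzero by linear independence. Each $\tilde e_i$ has a nonzero component along $u_1$, so $\|e_i\|/\|\bar e\|$ is of order $e^{\rho\beta t}$ for every $i$. ∎

### B.6 One ascent step for the whole selected set

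Put $M_i=\mathbb E[w_ixx^\top]$. Suppose the whole selected set shares one unnormalized ascent step of radius $\rho$. The population gradient is then $M_i(I+\rho M_i)e_i+(I-M_i)e_i$, so the corresponding flow is
$$\dot e_i=-(I+\rho M_i^2)e_i.$$

Consider a symmetric rule from random initialization. As before, the Gram matrix stays permutation invariant. The matrix $M_1$ preserves the span of the errors and commutes with the isometries that permute $e_2,\dots,e_m$ and fix $e_1$. It therefore preserves the plane spanned by $e_1$ and $\bar e$. On this plane, the Cayley–Hamilton theorem gives $M_1^2=\omega M_1-\Delta I$, with trace $\omega\in[0,2]$.

The scalar term does not affect $c$, so Lemma 1 yields
$$\frac d{dt}\log(N-\Lambda)=-2\rho\,\omega J.$$
Since $|J|\le\frac12\mathbb E|V-1|\le(2N)^{-1/2}$, every symmetric rule still has $\Lambda<N$, and $\dot\Lambda\le2\rho\sqrt{2N}$. By (15), SharpBalance has $\dot\Lambda\le4\rho(1+4\log m)$. Thus the ceiling $1-1/m$ persists for this flow, as do the upper bounds of order $\sqrt m$ and $\log m$, now per unit time. We do not claim matching constructions for it.
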